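# The order of the units can decide whether iterated marginalized Bayes maps converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data cloning maximizes a likelihood by applying Bayes' rule repeatedly to the same data. For panel data, the marginalized panel iterated filter makes this idea scalable by discarding the dependence between shared and unit-specific parameters after each unit. The likelihood is unaffected by the order of the units, and we ask how far the same is true of the long-run behavior of the marginalized iteration. We study the exact maps, without Monte Carlo error. Given any continuous self-map of a simplex, we construct a panel with a finite parameter space and no false coordinatewise maximum. For an open set of priors, its unperturbed iteration, observed at regular intervals, follows the given map forever, with an arbitrarily small error at each step. After two units are exchanged, the iteration converges to the maximum likelihood estimate from every positive product prior. We then consider Gaussian unit likelihoods with a common maximizer, Gaussian priors, and perturbations of fixed size. With one shared parameter, the mean always converges. With two or more, it diverges exponentially for asymptotically at least half of a family of weakly identified panels. Given at least three units, the order can again decide the outcome.

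## 1 Introduction

A panel model describes several independent units through parameters of two kinds: those shared by all the units, and those specific to one. The units might be patients, experimental plots or towns. Their order in the data file is usually an accident, and it has no effect on the likelihood function.

Data cloning (Lele et al., 2007) computes the maximum likelihood estimate (MLE) by using each posterior distribution as the prior for another pass through the data. Iterated filtering combines this idea with a particle filter and random parameter perturbations (Ionides et al., 2015; Chen et al., 2025), and Bretó et al. (2020) adapted it to panels. Wheeler et al. (2025) obtained large empirical gains with the marginalized panel iterated filter (MPIF), which makes shared and unit-specific parameters independent after each unit. They proved that the underlying *marginalized Bayes map* converges to the MLE for Gaussian likelihoods with a scalar shared parameter, scalar unit-specific parameters and a bound on their correlation.

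Exact Bayes updates commute, but marginalized updates do not. This suggests a question: **can the order of the units change the long-run outcome of the iteration, and by how much?**

Marginalized updating is a form of assumed density filtering (Boyen and Koller, 1998), whose output after one pass is known to depend on the order of the data (Minka, 2001). One might expect this dependence to fade over many passes. There is also a reason to expect the iteration to settle somewhere. For a single unit with finite parameter space, it is the transformation of Baum and Eagon (1967), which increases the expected likelihood. Palaiopanos et al. (2017) used the same inequality to prove convergence of linear multiplicative weights in congestion games.

We show that both expectations fail. Theorem 1 constructs panels on which one order always finds the MLE, while another imitates an arbitrary prescribed dynamical system. Results of this type go back to Smale (1976). Andrade et al. (2021) embedded approximations of arbitrary smooth flows in invariant submanifolds of replicator dynamics, using an unrestricted payoff matrix. Here every update must come from a factor of one likelihood, and the imitation holds on an open set of priors and likelihoods. In a related genetic model, Kirzhner et al. (1994) observed long cycles and apparent chaos numerically under periodic selection on two loci.

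The panels of Theorem 1 are artificial, so we also examine Gaussian models. There the perturbed iteration is a decoupled Kalman filter (Puskorius and Feldkamp, 1991; Pogorelyuk et al., 2019), for which Vural et al. (2019) give sufficient conditions for stability. Theorem 2 shows that, with perturbations of fixed size, stability is guaranteed for all panels exactly when the shared parameter is scalar. In higher dimensions, divergence is common near a likelihood ridge.

Section 2 defines the maps, Section 3 states the results, and Section 4 discusses their scope. Full proofs are in the appendices.

## 2 Marginalized Bayes maps for panel models

Let $\theta=(\phi,\psi_1,\dots,\psi_U)$, where $\phi$ is shared and $\psi_u$ is specific to unit $u$. Suppressing the data, we write the likelihood as $L(\theta)=\prod_u f_u(\phi,\psi_u)$. The state of the iteration is a product distribution $p(\phi)\prod_u q_u(\psi_u)$. A *prior* is an initial state whose factors are strictly positive.

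The *unit iteration* for unit $u$ applies Bayes' rule with $f_u$ and keeps the two marginals:

$$
p'(\phi)\propto p(\phi)\int f_u(\phi,\psi)\,q_u(\psi)\,d\psi,
\qquad
q_u'(\psi)\propto q_u(\psi)\int f_u(\phi,\psi)\,p(\phi)\,d\phi .
\tag{1}
$$

The other factors are unchanged. A *full iteration* applies Eq. (1) once for each unit, in a fixed order, and $p_m$ denotes the shared marginal after $m$ full iterations. In the *perturbed* iteration, $p$ and $q_u$ are each convolved with $\mathcal N(0,\sigma^2I)$ before Eq. (1) is applied.

Eq. (1) is the update analyzed in Appendix C of Wheeler et al. (2025). It matches their algorithm, which freezes the particles for $\psi_u$ while other units are filtered. Their displayed Eq. (6), read literally, separates $\phi$ from $\psi_u$ one unit later. That version reduces to ours if each unit is followed by an unperturbed unit with constant likelihood.

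## 3 Iterating in different orders

Call a panel *finite* if $\phi$ takes finitely many values, each $\psi_u$ is binary, and each $f_u$ is strictly positive. Let $\Delta$ be the simplex of distributions on $\{0,\dots,d\}$. When these are among the values of $\phi$, write $\bar p\in\Delta$ for $p$ conditioned on them.

**Theorem 1.** *Let $d\ge1$, let $G:\Delta\to\Delta$ be continuous, and let $\epsilon>0$. There are a finite panel whose shared values include $0,\dots,d$ and a further value $\star$, an integer $T$, and a connected open set $\mathcal W$ of priors, such that the following hold for the unperturbed iteration.*

*(a) The MLE is unique and has $\hat\phi=\star$. At every other parameter value, the likelihood can be strictly increased by changing just one of $\phi,\psi_1,\dots,\psi_U$.*

*(b) If the last two units are exchanged, the iteration converges to the point mass at the MLE from every prior.*

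*(c) In the original order, every prior in $\mathcal W$ gives $p_m(\star)\to0$, $\;p_m(\{0,\dots,d\})>1-\epsilon$ for all $m$, and*

$$
\big|\bar p_{(k+1)T}-G(\bar p_{kT})\big|<\epsilon\qquad\text{for all }k\ge0 .
\tag{2}
$$

*Every point of $\Delta$ is within $\epsilon$ of $\bar p_0$ for some prior in $\mathcal W$.*

*These properties persist, with the same $T$ and $\mathcal W$, under all sufficiently small changes of the unit likelihoods.*

*Proof outline.* Multiplying one unit likelihood by a function of $\phi$ and dividing the next by it leaves $L$ unchanged, but changes which values of $\phi$ the first unit sees. We use this freedom to make each unit read and write selected log-odds, and we program the units to evaluate an approximation of $G$.

The difficulty is to make the computation attract nearby states. In log-odds coordinates, the Jacobian of a full iteration has ones on its diagonal. Its eigenvalues therefore average to one, so no positive fixed point is linearly stable (compare Kleinberg et al., 2009). We instead build a clock that runs a periodic sequence of operations. The sequence erases every unwanted coordinate, including the errors in the clock itself. Three further units then provide (a) and (b). Appendix A gives the details. ∎

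A constant map $G$ with value in the interior of $\Delta$ gives, for small $\epsilon$, an iteration that never concentrates. For another example, take $d=1$, identify $\Delta$ with $[0,1]$, and let $G$ equal $1$ on $[0,\frac13]$ and $0$ on $[\frac23,1]$. Then, for an open set of priors, $p_{kT}$ alternates forever between near certainty of one wrong value and near certainty of another. Chaos is also possible.

**Corollary 1.** *For each $\epsilon>0$ there are a finite panel satisfying (a) and (b), and an integer $T$, with the following property in the original order. For every sequence $(i_k)_{k\ge0}$ in $\{0,1\}$, some prior gives $p_{kT}(i_k)>1-\epsilon$ for all $k$.*

*Proof.* Let $\eta=\min(\epsilon/4,1/10)$, $I_0=[2\eta,3\eta]$ and $I_1=[1-3\eta,1-2\eta]$. Apply Theorem 1 with $d=1$, tolerance $\eta$, and a map $G$ equal to $0$ at the left endpoint of each interval and $1$ at the right endpoint.

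Some path in $\mathcal W$ takes $\bar p_0(1)$ from below $\eta$ to above $1-\eta$. It has a closed subpath that $\bar p_0(1)$ maps onto $I_{i_0}$, endpoints to endpoints. By Eq. (2), this subpath takes $\bar p_T(1)$ from below $\eta$ to above $1-\eta$. Repeating the argument gives nested closed subpaths, and any common point is a suitable prior. ∎

These examples can also be written with continuous parameters. Replacing each parameter value by an interval whose length is its prior probability gives a step-function likelihood on a cube, with the uniform prior.

### 3.1 Stability for Gaussian models

Now let $\phi\in\mathbb R^{d_\phi}$ and $\psi_u\in\mathbb R^{d_\psi}$. A *Gaussian panel* has $f_u\propto\exp(-\frac12\theta_u^\top\Lambda_u\theta_u)$, where $\theta_u=(\phi,\psi_u)$ and $\Lambda_u$ is positive definite. As in Wheeler et al. (2025), all the units are maximized at the same point, which we take to be zero.

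We run the perturbed iteration with fixed $\sigma>0$ from a Gaussian prior, and write $\mu_m$ for the mean after $m$ full iterations. The covariances always converge (Lemma 4). We call the panel *stable* if $\mu_m\to0$ geometrically for every such prior. We call it *explosive* if, for every prior covariance, $|\mu_m|$ grows exponentially for all $\mu_0$ outside a proper subspace. The unmarginalized iteration is never explosive, since its covariance $\Sigma$ stays bounded and each step decreases $\mu^\top\Sigma^{-1}\mu$.

To describe weakly identified panels, take nonzero vectors $e\in\mathbb R^{d_\phi}$ and $\nu_u\in\mathbb R^{d_\psi}$, vectors $\delta_u\in\mathbb R^{d_\phi}$, and positive definite matrices $K_u$. Let $\Pi_u(\epsilon)$ be the orthogonal projection onto the orthogonal complement of $(e+\epsilon\delta_u,\nu_u)$, and set

$$
\Lambda_u(\epsilon)=\Pi_u(\epsilon)K_u\Pi_u(\epsilon)+\epsilon^2I .
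\tag{3}
$$

At $\epsilon=0$ the likelihood is flat along the ridge $(e,\nu_1,\dots,\nu_U)$. For small $\epsilon\ne0$ it has a unique maximum, and the units disagree slightly about the direction of the ridge.

**Theorem 2.** *Fix $\sigma>0$ and $d_\psi\ge1$.*

*(a) If $d_\phi=1$, every Gaussian panel is stable in every order.*

*(b) Let $d_\phi\ge2$ and $U\ge2$. For Lebesgue-almost every $(e,\nu_{1:U},\delta_{1:U},K_{1:U})$, there is a sign such that the panel in Eq. (3) is explosive for all sufficiently small $\epsilon$ of that sign.*

*(c) Let $d_\phi\ge2$ and $U\ge3$. There is a nonempty open set of Gaussian panels that are explosive in the order $1,\dots,U$ and stable when units $2$ and $U$ are exchanged.*

The proof is in Appendix B. Changing the sign of $\epsilon$ is the same as changing the sign of $\delta_{1:U}$. So if the quantities in (b) are drawn from a density invariant under that change, the probability of an explosive panel has lower limit at least $1/2$ as $\epsilon\to0$.

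Three units show the mechanism. The first ties its own parameter to the sum of two shared coordinates. It says nothing about the shared coordinates themselves, but the marginalized update leaves them negatively correlated. The second unit lowers the second coordinate slightly. This raises the first coordinate, and it also removes the correlation. The third unit then restores the second coordinate with almost no effect on the first. Each full iteration thus moves the mean outward along the ridge, and exchanging the last two units reverses the motion.

## 4 Discussion

The usual argument for data cloning depends on the data only through the likelihood function. Theorems 1 and 2 show that the likelihood function does not determine whether the marginalized iteration converges, since the same likelihood can give opposite outcomes. Theorem 1 also shows that the absence of false coordinatewise maxima is not enough for convergence. Theorem 2 shows that the scalar shared parameter in the existing Gaussian theory is a substantive restriction once perturbations have fixed size.

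These results do not contradict those of Wheeler et al. (2025), whose Gaussian perturbations are absent or decrease to zero. They concern exact maps, and we prove nothing about a fixed number of particles. The panels of Theorem 1 have many units and extreme likelihood ratios, so they limit what a general theorem can say without describing a typical analysis. Theorem 2 needs only a few units and weak identification, but it does not imply divergence under a cooling schedule.

A practical suggestion follows. Replicated searches usually vary the starting values, and they could also vary the order of the units at no extra cost. Whether drawing a new random order at each iteration prevents the behavior in Theorem 1 remains open.

## Appendix A. Proof of Theorem 1

We show that panels approximate a class of networks (Section A.1), that networks approximate a class of programs (A.2), and that a program can approximate $G$ while erasing its other coordinates (A.3 and A.4). Section A.5 completes the panel.

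### A.1 From panels to networks

Let $S$ be a finite set containing $0$, and write $\operatorname{lse}(x)=\log\sum_{\phi\in S}e^{x_\phi}$. A *network* consists of vectors $\alpha_u,\gamma_u,\omega_u\in[-\infty,\infty)^S$ for $u=1,\dots,n$, and a vector $c\in\mathbb R^S$ with $c(0)=0$. We require that $\alpha_u(0)$ and $\gamma_u(0)$ are finite, and that $\gamma_u(\phi)=-\infty$ wherever $\omega_u(\phi)$ is finite.

The state is $(x,y)\in\mathbb R^S\times\mathbb R^n$ with $x_0=0$. A *sweep* performs the simultaneous updates

$$
x_\phi\leftarrow x_\phi+\log\big(1+e^{y_u+\omega_u(\phi)}\big),
\qquad
y_u\leftarrow y_u+\operatorname{lse}(x+\alpha_u)-\operatorname{lse}(x+\gamma_u)
\tag{4}
$$

for $u=1,\dots,n$ in turn, and then subtracts $c$ from $x$.

**Lemma 1.** *Given a network, $K>0$ and $\gamma_0\in\mathbb R^S$, use the coordinates*

$$
p\propto e^{x+\gamma_0},\qquad x_0=0,\qquad q_u(1)/q_u(0)=e^{y_u-2K}.
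$$

*There are positive likelihoods $f_1,\dots,f_n$ and a positive function $h$ on $S$ with the following property. The map that applies Eq. (1) for $u=1,\dots,n$ and then reweights $p$ by $h$ does not depend on $\gamma_0$ in these coordinates. It converges locally uniformly to the sweep as $K\to\infty$.*

*Proof.* Put $\alpha_u^K=\max(\alpha_u,-K)$. Where $\omega_u=-\infty$, put $\gamma_u^K=\max(\gamma_u,-K)$. Elsewhere put $\gamma_u^K=\alpha_u^K-\omega_u-2K$. Then $\alpha_u^K$, $\gamma_u^K$ and $\omega_u^K:=\alpha_u^K-\gamma_u^K-2K$ converge to $\alpha_u$, $\gamma_u$ and $\omega_u$. With $\gamma_0^K=\gamma_0$, define

$$
f_u(\cdot,0)=e^{\gamma_u^K-\gamma_{u-1}^K},\qquad
f_u(\cdot,1)=e^{\alpha_u^K-\gamma_{u-1}^K},\qquad
h=e^{\gamma_0-\gamma_n^K-c}.
$$

Write $p\propto e^{x+\gamma^K_{u-1}}$ before unit $u$ and $p\propto e^{x+\gamma_u^K}$ after it. Then Eq. (1) is exactly Eq. (4) with the vectors $\alpha_u^K,\gamma_u^K,\omega_u^K$, and reweighting by $h$ subtracts $c$. The constant needed to restore $x_0=0$ tends to zero. ∎

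### A.2 From networks to programs

Fix integers $N\ge2$ and $T\ge N+2$. A *program* acts on finitely many *cells* and on $2T$ *clocks*. Cell $u$ holds two real numbers $(x_u,y_u)$. Clock $(j,t)$, for $j\in\{1,2\}$ and $t\in\mathbb Z/T\mathbb Z$, holds one number $x_{j,t}$. In each sweep the cells take turns in a fixed order. An initial segment of this order is *group 1*, and the rest is *group 2*.

The cells are also partitioned into *modules*. There are fixed weights $a_{uv},b_{uv}\ge0$, which vanish between different modules and satisfy $a_{uu}=1$, $b_{uu}=0$. Cell $u$ *writes* by adding $y_u$ to $x_u$. It *reads* a set $V$ of cells by adding

$$
\log\sum_{v\in V}a_{uv}e^{x_v}-\log\sum_{v\in V}b_{uv}e^{x_v}
\tag{5}
$$

to $y_u$, where a sum whose weights all vanish is replaced by $1$.

Each module repeats a list of non-overlapping instructions on its own cells, with period $T$ sweeps. An instruction lasts $N+2$ sweeps and is of one of three kinds.

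1. **Transfer from $V$.** In the first sweep, every cell of $V$ writes. In each of the next $N$ sweeps, chosen cells outside $V$ read $V$.
2. **Merge $u$.** In the first sweep $u$ writes. In the second it simultaneously writes and reads $\{u\}$. The net effect is to replace both $x_u$ and $y_u$ by $x_u+2y_u$.
3. **Pump clock $(j,t)$.** This begins with the last turn of a chosen cell $P$, outside group $j$, before group $j$ acts in sweep $t$. In that turn $P$ writes and also adds $y_P$ to $x_{j,t}$. There may be a *monitor*, which is a cell $Q$ in group $j$ with $a_{QP}=b_{QP}=0$. In sweep $t$ it reads the clock by subtracting $x_{j,t}$ from $y_Q$.

We require that every cell is merged at least once per period, and that each clock is pumped by exactly $16T^3$ modules. A module that pumps must do so only once, in its first instruction, and must finish its list in fewer than $T/2$ sweeps.

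**Lemma 2.** *For each program there are a vector $(\bar x,\bar y)$ and networks indexed by $R>0$ with the following property. In the coordinates $(x-R\bar x,\,y-R\bar y)$, the map given by $T$ sweeps converges locally uniformly, as $R\to\infty$, to one period of the program.*

*Proof.* Let $S$ consist of $0$, the cells and the clocks, and use one network unit for each cell. We define $T$-periodic *levels* $\bar x,\bar y$. Their values at the start of sweep $0$ give the vector in the statement.

*Levels.* Set $\bar x_0=0$. The *age* $k_u(t)\in\{1,\dots,T\}$ is $t$ minus the last earlier sweep in which $u$ wrote. At the start of sweep $t$, set

$$\bar x_u(t)=N+\tfrac12-k_u(t).$$

When a cell reads $V$, the cells of $V$ therefore have a common positive level, and all other cells of that module have negative levels. When a monitor reads, only $P$ can have a positive level in that module.

Put $H=4T^2$. When group $j$ acts in sweep $t+i$, for $0\le i<T$, clock $(j,t)$ has level $H(1-2i)$. So the current clock of the acting group has level $H$, and its other clocks have level at most $-H$.

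If $u$ reads in sweep $t$, define

$$
\rho_u(t)=\max\{0,\ \bar x_v:a_{uv}>0\}-\max\{0,\ \bar x_v:b_{uv}>0\}-2T ,
$$

with the second maximum replaced by $1$ when a monitor reads its clock. Then $-3T\le\rho_u(t)\le-T-1$. No cell reads in the sweep just before it writes, so we may define

$$
\bar y_u(t)=
\begin{cases}
k_u(t)&\text{if $u$ writes in sweep }t,\\
\bar y_u(t-1)+\rho_u(t-1)&\text{if $u$ read in sweep }t-1,\\
-1&\text{otherwise.}
\end{cases}
$$

Thus $\bar y_u\ge1$ when $u$ writes, and $\bar y_u\le-1$ otherwise. All values lie in $[-1-3TN,\,T]$, so the increments $d_u(t)=\bar y_u(t+1)-\bar y_u(t)$ satisfy $|d_u(t)|\le3T^2$.

*The network.* For cells $u,v$, set

$$
\gamma_u(0)=0,\quad \alpha_u(0)=-2TR,\quad
\gamma_u(v)=\log b_{uv},\quad \alpha_u(v)=\log a_{uv}-2TR,\quad \omega_u(u)=0 .
$$

Let $c$ equal $R$ on cells and $2HR$ on clocks. The entries at the clocks are as follows.

- If $u$ is in group $j$ and does not read in sweep $t$, set $\gamma_u(j,t)=0$ and $\alpha_u(j,t)=Rd_u(t)$.
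- If $Q$ monitors $(j,t)$, set $\gamma_Q(j,t)=R(1-H)$.
- If $P$ pumps $(j,t)$ at age $k^*$, set $\omega_P(j,t)=-R(k^*-\frac12)$.

All remaining entries are $-\infty$. This is a network, because $b_{uu}=0$ and each cell pumps only a clock of the other group.

*The limit.* Substitute $x=R\bar x+\tilde x$ and $y=R\bar y+\tilde y$ in Eq. (4). In each sum of exponentials, only the terms with the largest coefficient of $R$ survive, uniformly for bounded $(\tilde x,\tilde y)$.

Suppose $u$ does not read. The current clock has coefficient at least $T^2$ in the first lse, where all other coefficients are negative. It has coefficient $H$ in the second, where all others are at most $N+\frac12$. Its value cancels between the two, and $y_u$ increases by $Rd_u(t)+o(1)$.

Suppose $u$ reads $V$. The current clock is now absent from both sums. The other clocks have coefficients at most $-T^2<-2T$, so the term for $0$ dominates them. Hence $y_u$ increases by $R\rho_u(t)$, plus the expression (5) evaluated at $\tilde x$, plus $o(1)$. For a monitor reading its clock, that clock dominates the second sum with coefficient $1$, and the increase is $R\rho_u(t)-\tilde x_{j,t}+o(1)$.

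When $u$ writes, $x_u$ increases by $Rk_u(t)+\tilde y_u+o(1)$. At other times it increases by $o(1)$. After $c$ is subtracted, this agrees with the definition of $\bar x_u$.

Finally, a pumping cell has age $k^*>T/2$ when it pumps, and age less than $T/2$ at its other writes. It therefore adds $R/2+\tilde y_P+o(1)$ to its clock when it pumps, and $o(1)$ otherwise. Together the pumps raise the level of the clock by $8T^3=2HT$, which is what $c$ removes in one period.

The levels thus evolve as defined, and in the limit $(\tilde x,\tilde y)$ follows the program. ∎

### A.3 Erasing a triple of cells

A *triple* consists of three cells $1,2,3$ in one module, whose nonzero off-diagonal weights among themselves are

$$a_{12}=a_{21}=a_{31}=b_{13}=b_{23}=b_{32}=1 .$$

We call cell $1$ its *head*.

**Lemma 3.** *A fixed list of transfers and merges sets all six numbers in a triple to zero, whatever their initial values, and changes nothing else.*

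*Proof.* Write $[v;\dots]$ for a transfer from $\{v\}$ with the indicated reads, where a coefficient $2$ means two reads. When $x_i=y_i=s_i$ for each $i$, call the state $(s_1,s_2,s_3)$. We begin by merging all three cells to reach such a state.

*Step I.* Apply $[2;\,y_1\mathrel{+}=2x_2]$ and $[1;\,y_2\mathrel{+}=x_1]$. Cells $1$ and $2$ now hold $(2s_1+4s_2,\ s_1+4s_2)$ and $(2s_2,\ 2s_1+5s_2)$. Merge all three cells. The first two both become $4s_1+12s_2$, so the state has the form $(s,s,t)$.

*Step II.* Apply $[3;\,y_1\mathrel{-}=2x_3,\ y_2\mathrel{-}=2x_3]$, then $[1]$, then $[2;\,y_3\mathrel{-}=x_2]$. Cells $1$ and $2$ both hold $(2s-4t,\ s-4t)$, and cell $3$ holds $(2t,\ 5t-2s)$. Merging all three gives $(r,r,-r)$ with $r=4s-12t$.

*Step III.* Apply $[3]$, $[2]$ and $[1;\,y_3\mathrel{+}=2x_1]$. The cells hold $(2r,r)$, $(2r,r)$ and $(-2r,3r)$. Merge all three, and then merge cells $1$ and $2$ again. The state is $(12r,12r,4r)$.

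A second application of Step II gives $(0,0,0)$. ∎

### A.4 A program that follows $G$

We use the coordinates $z_i=\log\{\bar p(i)/\bar p(0)\}$ on the interior of $\Delta$. Mixing $G$ with a small multiple of the uniform distribution gives an arbitrarily close map, represented by a bounded continuous $\tilde G:\mathbb R^d\to\mathbb R^d$. Choose an open ball $Z$ that contains the closure of the range of $\tilde G$, and whose image in $\Delta$ comes within $\epsilon$ of every point.

On $\overline Z$, each $e^{\tilde G_i}$ is a positive continuous function of the variables $e^{2z_l}/(1+e^{2z_l})$, $l=1,\dots,d$. Extend it to a positive continuous function on $[0,1]^d$, and take its Bernstein polynomial of degree $N$ in each variable. For large $N$, this gives an arbitrarily good uniform approximation of $\tilde G$ on $\overline Z$, of the form

$$
\hat G_i(z)=\log\sum_{\nu}a_{i\nu}e^{2\nu\cdot z}-\log\sum_\nu b_{i\nu}e^{2\nu\cdot z},
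\qquad \nu\in\{0,\dots,N\}^d,
$$

with positive coefficients. In particular, we may assume $\hat G(\overline Z)\subset Z$.

*The main module* has one triple for each $i\in\{1,\dots,d\}$ and one for each $\nu$, with heads labelled accordingly. The weights between heads are $a_{i\nu}$, $b_{i\nu}$ and $a_{\nu i}=1$. Here and below, unspecified weights are zero. Put $z_i=(x_i+y_i)/2$ at the start of the period. The list is:

1. Erase the $\nu$-triples.
2. For each $i$, transfer from $\{i\}$, with each head $\nu$ reading $\nu_i$ times. Now $(x_\nu,y_\nu)=(0,\,2\nu\cdot z)$.
3. Erase the $i$-triples.
4. Transfer from the set of all heads $\nu$, with each head $i$ reading once. Now $(x_i,y_i)=(0,\hat G_i(z))$.
5. Erase the $\nu$-triples, and transfer from $\{1,\dots,d\}$ with no reads.

At the end, $x_i=y_i=\hat G_i(z)$ and the rest of the module is zero.

*The clock modules.* All but one of the modules that pump a given clock consist of a single triple. Its head pumps, and the triple is then erased.

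The remaining module has two triples, with heads $P,Q$ and $a_{PQ}=1$. First $P$ pumps, monitored by $Q$. The module then erases the triple of $P$, transfers from $\{Q\}$ with $P$ reading once, and erases the triple of $Q$.

After one complete run of these modules, $Q$ and all the single triples are zero. The second run therefore leaves $y_P$ equal to minus the value of the clock. The third run sets the clock to zero and leaves all these cells at zero. So one period acts on the clocks and their modules by a nilpotent linear map.

We place pumps and monitors in the required groups, and the other cells arbitrarily. The lengths of the lists do not depend on $T$, so all the requirements of Section A.2 hold for large $T$.

Let $\eta$ collect the differences $x_i-y_i$ and all the other coordinates. One period is

$$(z,\eta)\mapsto(\hat G(z),M\eta),$$

with $M$ nilpotent. Choose a norm with $\|M\eta\|\le\frac12\|\eta\|$, and put $\mathcal V=Z\times\{\|\eta\|<r\}$. One period maps the compact set $\overline{\mathcal V}$ into $\mathcal V$. By Lemmas 2 and 1, the same is true of $T$ applications of the map in Lemma 1, if we take first $R$ and then $K$ large.

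Let $\mathcal K$ be the set of all states reached from $\overline{\mathcal V}$ by iterating that map, including the initial states. It is compact and forward invariant. Put $S_0=\{0,\dots,d\}$ and $S_1=S\setminus S_0$. Take $\gamma_0=-R\bar x$ on $S_0$. On $S_1$, take $\gamma_0$ so negative that

$$
p(S_1)<\min(\epsilon,1/32)\quad\text{on }\mathcal K .
\tag{6}
$$

This is possible because the dynamics of $(x,y)$ do not depend on $\gamma_0$.

At multiples of $T$, the log-odds of $\bar p$ are $z+O(r)$. By uniform continuity, the inequality in Eq. (2) holds throughout $\overline{\mathcal V}$, provided $r$ and the preceding approximation errors were chosen small enough.

### A.5 Completing the panel

Add the shared value $\star$. Set $f_u(\star,\psi)=2^{-\psi}$ for $u\le n$, and $h(\star)=\delta$. Append three units C, A, B, in that order, with

$$
f_{\rm C}(\phi,\psi)=h(\phi)g(\phi)2^{-\psi},\qquad
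f_{\rm A}(\phi,\psi)=w_{\rm A}(\phi)^\psi,\qquad
f_{\rm B}(\phi,\psi)=w_{\rm B}(\phi)^\psi/g(\phi),
$$

where

| | $S_0$ | $S_1$ | $\star$ |
|---|---|---|---|
| $g$ | $1$ | $\Gamma$ | $1$ |
| $w_{\rm A}$ | $8$ | $1/4$ | $W$ |
| $w_{\rm B}$ | $1/4$ | $8$ | $W$ |

Choose $\Gamma$ so large that every $p$ in $\mathcal K$, reweighted by $g$, gives $S_0$ probability less than $1/32$. Write $Y_u=q_u(1)/q_u(0)$, and let $L_0$ be the likelihood with the factors $w_{\rm A},w_{\rm B}$ omitted. Choose $\delta>0$ so small that all the ratios $L_0(\star,\psi)/L_0(\phi,\psi)$, $\phi\in S$, are less than $1/2$. Let $\kappa>0$ be the least of these ratios, and choose $W\ge8$ with $\kappa W>18$.

*Part (a).* Suppose $\phi\ne\star$. If $\psi_{\rm A}=\psi_{\rm B}=0$, changing one of them multiplies $L$ by $8$. Otherwise, changing $\phi$ to $\star$ multiplies $L$ by at least $\kappa W/8>1$. When $\phi=\star$, each $\psi_u$ has a unique best value.

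*Part (b).* Let B precede A. Let $E$ denote expectation under the shared marginal that enters B, reweighted by $1/g$. One full iteration multiplies $Y_{\rm A}Y_{\rm B}$ by

$$
E[w_{\rm B}]\;\frac{E[w_{\rm A}]+Y_{\rm B}E[w_{\rm A}w_{\rm B}]}{1+Y_{\rm B}E[w_{\rm B}]} .
$$

This is a weighted average of $E[w_{\rm A}]E[w_{\rm B}]$ and $E[w_{\rm A}w_{\rm B}]$. Both are at least $2$, by the inequality $w_{\rm A}w_{\rm B}\ge2$ and Cauchy–Schwarz. Hence eventually $\max(Y_{\rm A},Y_{\rm B})\ge1$. From then on, each full iteration multiplies $p(\star)/p(\phi)$, for $\phi\in S$, by at least

$$
\kappa\,\frac{1+WY_{\rm A}}{1+8Y_{\rm A}}\cdot\frac{1+WY_{\rm B}}{1+8Y_{\rm B}}\ \ge\ \frac{\kappa W}{9}>2 .
$$

So $p_m(\star)\to1$, and the same holds between units because the likelihood ratios are bounded. The multiplier of each $Y_u$ then tends to $f_u(\star,1)/f_u(\star,0)\ne1$. This proves (b).

*Part (c).* Let A precede B, and put $\zeta=(p(\star)/p(0),Y_{\rm C},Y_{\rm A},Y_{\rm B})$. The iteration is continuous in $(z,\eta,\zeta)$ for $\zeta\ge0$, and it multiplies each component of $\zeta$ by a positive continuous function of the state.

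When $\zeta=0$, the three new units together reweight $p$ by $h$, so the iteration is the map of Section A.4. On $\mathcal K\times\{0\}$, the first multiplier is less than $1/2$ by the choice of $\delta$, and the second equals $1/2$. The third is less than $\frac14+\frac8{32}=\frac12$ by the choice of $\Gamma$. The same bound holds for the fourth, by Eq. (6).

By compactness, for small $r'>0$, $T$ full iterations map $\overline{\mathcal V}\times[0,r']^4$ into $\mathcal V\times[0,r')^4$. Along the way, all four multipliers are less than $3/4$ and the strict inequalities in (c) are preserved. Thus (c) holds with $\mathcal W=\mathcal V\times(0,r')^4$.

*Persistence.* Parts (a) and (c) rest on strict inequalities over compact sets. For (b), suppose each likelihood value changes by a factor close to one. Then each multiplier within one full iteration also changes by a factor close to one, uniformly over its initial state. The two lower bounds of $2$ can be replaced by $3/2$, and the argument is unchanged. ∎

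## Appendix B. Proof of Theorem 2

By rescaling, we take $\sigma=1$. This changes only the scale of $K_u$ and the coefficient of $\epsilon^2I$ in Eq. (3), neither of which affects the argument.

### B.1 The covariance and mean recursions

Let $P_u$ and $R_u$ be the perturbed covariances with which $\phi$ and $\psi_u$ enter unit $u$. Put

$$
D_u=\operatorname{diag}(P_u,R_u),\qquad C_u=(D_u^{-1}+\Lambda_u)^{-1}.
$$

The unit multiplies the mean of $\theta_u$ by $B_u=C_uD_u^{-1}=(I+D_u\Lambda_u)^{-1}$, which we extend by the identity to the other coordinates. It produces $P_{u+1}=C_u^{\phi\phi}+I$ and $R_u'=C_u^{\psi\psi}+I$, where superscripts denote diagonal blocks. A full iteration defines the map

$$\mathcal R:(P_1,R_{1:U})\mapsto(P_{U+1},R'_{1:U}).$$

We also allow semidefinite $\Lambda_u$, and limits as $\tau\downarrow0$ of $\Lambda_u=\Lambda'+\tau^{-1}F^\top F$, where $\Lambda'$ is semidefinite and $F$ has full row rank. With $C'=(D_u^{-1}+\Lambda')^{-1}$, we have

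$$C_u=C'-C'F^\top(\tau I+FC'F^\top)^{-1}FC',$$

so both recursions are analytic through $\tau=0$. The next lemma adapts the contraction property of Riccati maps (Bougerol, 1993).

**Lemma 4.** *If $\mathcal R$ has a fixed point, it attracts all positive definite initial values, and it persists analytically under small changes of the parameters. A fixed point exists if the $\Lambda_u$ are finite and none has a nonzero null vector of the form $(\phi,0)$ or $(0,\psi)$.*

*Proof.* The map $D\mapsto C$ is monotone in the semidefinite order. It satisfies $C(tD)\preceq tC(D)$ for $t\ge1$, and the reverse inequality for $0<t\le1$.

Let $X^*$ be a fixed point. Choose $\kappa<1$ so that $Y\preceq\kappa(Y+I)$ for each diagonal block $Y$ of each $C_u$ at $X^*$. If $D_u\preceq(1+s)D_u^*$, each output of unit $u$ is at most $(1+s)Y+I\preceq(1+\kappa s)(Y+I)$. Similarly, $D_u\succeq(1-s)D_u^*$ with $s<1$ gives outputs at least $(1-\kappa s)(Y+I)$.

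Applying this to the units in turn shows that $\mathcal R$ contracts the distance to $X^*$ by $\kappa$, in the norm $\|X\|=\min\{s:-sX^*\preceq X\preceq sX^*\}$. This proves attraction. It also gives $\|D\mathcal R(X^*)\|\le\kappa$, so the analytic implicit function theorem applies.

For existence, take $D_u=tI$. Then $C_u$ is $t$ times the orthogonal projection onto $\ker\Lambda_u$, plus a bounded term. By hypothesis, the diagonal blocks of this projection have norm less than one. Hence $\mathcal R(tI)\preceq tI$ for large $t$. The iterates from $tI$ decrease and are bounded below by $I$, so they converge to a fixed point. ∎

For a Gaussian panel, it follows that $\mu_{m+1}=A_m\mu_m$, where the $A_m$ are invertible and converge to $A=B_U\cdots B_1$ evaluated at the fixed point. If the spectral radius $\rho(A)$ is less than one, the panel is stable.

If $\rho(A)>1$, the panel is explosive. To see this, split $\mu=\mu^++\mu^-$ according to the eigenvalues of modulus greater than one and at most one. Choose $1<b<a$ and norms in which $A$ expands the first component by more than $a$ and the second by less than $b$. Use the maximum of the two norms.

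For large $m$, $A_m$ preserves the cone $|\mu^+|\ge|\mu^-|$ and expands it by at least $a$. An orbit that stays outside this cone at all such times is $O(b^m)$. The initial means with $O(b^m)$ orbits form a subspace, which is proper because the $A_m$ are invertible. All other orbits grow at least as fast as a multiple of $a^m$.

### B.2 Part (a)

The matrix $D_u^{-1/2}B_uD_u^{1/2}=(I+D_u^{1/2}\Lambda_uD_u^{1/2})^{-1}$ has norm less than one. Suppose $Av=zv$ with $v$ complex and $|z|\ge1$. Let $s_u$ be the shared component of $B_u\cdots B_1v$, and let $v_u$ be the $\psi_u$-component of $v$. Unit $u$ sends $(s_{u-1},v_u)$ to $(s_u,zv_u)$. Since $P_u$ is a scalar,

$$
\frac{|s_u|^2}{P_u}+|z|^2\,v_u^*R_u^{-1}v_u\ \le\ \frac{|s_{u-1}|^2}{P_u}+v_u^*R_u^{-1}v_u ,
$$

with strict inequality unless $(s_{u-1},v_u)=0$. So $|s_u|\le|s_{u-1}|$, with the same condition for strictness. But $|s_U|=|z||s_0|\ge|s_0|$, which forces $v=0$. Hence $\rho(A)<1$.

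### B.3 Part (b)

At $\epsilon=0$, every $B_u$ fixes $v=(e,\nu_1,\dots,\nu_U)$. Consider two conditions at $\epsilon=0$:

1. The eigenvalue $1$ of $A$ is algebraically simple.
2. The vectors $P_1^{-1}e$ and $P_2^{-1}e$ are not parallel.

Assume both for now. Let $\ell$ be the left eigenvector with $\ell^\top v=1$, and put $\ell_u^\top=\ell^\top B_U\cdots B_{u+1}$, so that $\ell_0=\ell_U=\ell$. Write $\lambda_u$ for the shared component of $\ell_u$.

By Eq. (3), $B_u(\epsilon)$ fixes $v+\epsilon(\delta_u,0)$ up to $O(\epsilon^2)$. Differentiating gives $B_u'(0)v=(I-B_u)(\delta_u,0)$. The real eigenvalue $z(\epsilon)$ of $A(\epsilon)$ near $1$ therefore satisfies

$$
z'(0)=\ell^\top A'(0)v=\sum_{u=1}^U(\lambda_u-\lambda_{u-1})^\top\delta_u .
\tag{7}
$$

Suppose all the $\lambda_u$ were equal. Each unit-specific component of $\ell_u$ changes at most once between $u=U$ and $u=0$, and it returns to its starting value. So all the $\ell_u$ would be equal, and $B_u^\top\ell=\ell$ for each $u$.

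The $(\phi,\psi_u)$-part of $\ell$ would then be annihilated by $\Lambda_uD_u$, and so would equal $c_uD_u^{-1}(e,\nu_u)$ for some scalar $c_u$. Since $\ell\ne0$, some $c_u$ is nonzero, and hence so is the shared component of $\ell$. That component equals both $c_1P_1^{-1}e$ and $c_2P_2^{-1}e$, contradicting condition 2.

Thus Eq. (7) is nonzero for almost every $\delta_{1:U}$, and then $z(\epsilon)>1$ for small $\epsilon$ of one sign.

It remains to verify conditions 1 and 2 for almost every $(e,\nu_{1:U},K_{1:U})$. By Lemma 4, each says that an analytic function of these parameters is nonzero. The parameter set is connected if $d_\psi\ge2$. If $d_\psi=1$, its components are related by the reflections $\psi_u\mapsto-\psi_u$, which preserve both conditions. A nonzero analytic function on a connected open set vanishes only on a null set, so one example suffices.

*The example.* Let $e$ and $\nu_1$ be first coordinate vectors. For $u\ge2$, take $\nu_u=\tau\nu_1$ and $K_u=\tau^{-1}I$. Consider the plane in which $\psi_1^{(1)}=\phi^{(1)}+\phi^{(2)}$ and all other coordinates of $\theta_1$ vanish. Let $E$ project orthogonally onto its orthogonal complement, and take $K_1=\tau I+\tau^{-1}E$.

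At $\tau=0$, unit $1$ conditions on this plane, and each other unit conditions on $\phi\in\mathbb Re$ and $\psi_u=0$. All coordinates except $\phi^{(1)},\phi^{(2)},\psi_1^{(1)}$ are set to zero and decouple, so we omit them.

Try $P_1=\operatorname{diag}(s,1)$ and $R_1=r$, and put $V=s+1+r$. Gaussian conditioning gives

$$
R_1'=r+1-\frac{r^2}{V},\qquad
P_2=\begin{pmatrix}s+1-s^2/V&-s/V\\-s/V&2-1/V\end{pmatrix},\qquad
P_{U+1}=\operatorname{diag}\Big(s+U-\frac{2s^2}{2V-1},\,1\Big).
$$

This is a fixed point if $s=r^2-r-1$ and $2(r^2-r-1)^2=U(2r^2-1)$. The intermediate value theorem gives a solution with $r>(1+\sqrt5)/2$, and hence $s>0$. Condition 2 holds because $P_1$ is diagonal and $P_2$ is not.

Put $\beta=s/(2V-1)$. Unit $2$ sends $\phi$ to $(\phi^{(1)}+\beta\phi^{(2)})e$, and each later unit projects $\phi$ orthogonally onto $\mathbb Re$. So the range of $A$ lies in the plane $\{\phi=te,\ \psi_1=w\}$. On this plane, $A$ acts by

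$$
t'=t-2\beta(t-w),\qquad w'=w+\frac rV(t-w).
\tag{8}
$$

The nonzero eigenvalues of $A$ are therefore $1$ and $1-2\beta-r/V$. The second lies in $(0,1)$, since

$$0<2\beta+\frac rV<\frac{s+r}{V-1/2}<1 .$$

So condition 1 holds as well. By Lemma 4, both conditions persist for small $\tau>0$. This proves (b).

### B.4 Part (c)

We use the same example with $U\ge3$, first at $\tau=0$. The map in Eq. (8) preserves $(r/V)t+2\beta w$, so $l:=\lambda_U^\top e$ is positive. The descriptions of units $2,\dots,U$ give

$$\lambda_u=l\,(1,0)\quad(2\le u<U),\qquad \lambda_1=l\,(1,\beta).$$

The vector $\ell_0-\ell_1=(B_1^\top-I)\ell_1$ is a multiple of the normal $(1,1,-1)$ to the plane of unit $1$. Its last component is zero, because $\ell_0=\ell_U$ and no other unit changes that component. Hence $\lambda_U=\lambda_0=\lambda_1$.

Take $\delta_U=(0,1)$, $\delta_2=(0,-1)$, and all other $\delta_u=0$. The right side of Eq. (7) is then $2l\beta>0$. By continuity, for a small fixed $\tau>0$ we have $z'(0)>0$, and all other eigenvalues of $A(0)$ lie inside the unit circle. Therefore

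$$\rho\big(A(\epsilon)\big)>1>\rho\big(A(-\epsilon)\big)$$

for small $\epsilon>0$. Units $2$ and $U$ differ only in the sign of $\delta_u$, so exchanging them replaces $\epsilon$ by $-\epsilon$. By Lemma 4, both strict inequalities persist under small changes of the precision matrices. ∎
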